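\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Neural collapse at every initialization scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon, Parshall and Pi proved that gradient flow in their unconstrained features model converges to neural collapse from a certain invariant subspace, and they argued that small initializations select this subspace.
We prove that for a Gaussian initialization of \textit{any} variance, with $n$ samples in dimension $p\ll n$, the standard measures of neural collapse are $O(\sqrt{p/n})$ at the limit of the flow.
We determine this error up to absolute constants at every variance, and we do the same for strong neural collapse, which does require a small variance.
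\end{abstract}

\section{Introduction}

Suppose one is given $N$ labeled signals from each of $C\geq2$ classes, for a total of $n:=CN$ samples.
A neural network classifies a signal $x$ by computing a feature vector $h(x)\in\mathbb{R}^p$ and reporting the largest entry of $Wh(x)+b$.
Let $\mu_c$ denote the average feature vector of class $c$, and let $\mu_G$ denote the overall average.
Papyan, Han and Donoho~\cite{PapyanHD} found that prolonged training drives many networks toward the same configuration, which they named \textbf{neural collapse}:

\medskip
\noindent
\textbf{(NC1)} The feature vectors of each class coincide.

\medskip
\noindent
\textbf{(NC2)} The vectors $\mu_c-\mu_G$ are the vertices of a regular simplex.

\medskip
\noindent
\textbf{(NC3)} Up to a common positive factor, these vectors are the rows of $W$.

\medskip
\noindent
\textbf{(NC4)} The classifier reports the class whose mean is nearest.

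\medskip
\noindent
They measured (NC1) by $\tr(\Sigma_W\Sigma_B^\dagger)$, where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariance matrices.
This quantity records variability along the span of the vectors $\mu_c-\mu_G$.
Without regularization, a small risk does not control variability in the other directions~\cite{XuL:23}.

To explain the phenomenon, Mixon, Parshall and Pi~\cite{MixonPP:20} treated the feature vectors as free variables and ran gradient flow on the unregularized square loss.
Their main result~\cite[Theorem~3]{MixonPP:20} gives an invariant subspace $S$ on which, under a rank condition, the flow converges to a strong form of neural collapse.
Every nondegenerate point of $S$ already satisfies (NC1) and (NC3).
A linearization~\cite[Theorem~2]{MixonPP:20} and experiments suggest that trajectories stay near $S$ when they start near the origin.

Much of the later theory changes the problem.
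With weight decay, the global minimizers are collapsed and the landscape is benign~\cite{TirerB:22,ZhouLDYQZ:22}.
Han, Papyan and Donoho~\cite{HanPD:22} obtain collapse for a renormalized flow in which the classifier is always optimal, and Ji et al.~\cite{JiLZDS:22} study the cross-entropy loss.
Closest to our work, Seleznova et al.~\cite{SeleznovaWGKC:23} derive collapse for a generalization of the flow in~\cite{MixonPP:20}, assuming that the features are centered and that a conserved matrix vanishes.
In our setting, this matrix is $\Delta:=HH^\top-W^\top W$, where the columns of $H$ are the feature vectors.
Jacot et al.~\cite{JacotSWM:24} likewise deduce collapse from interpolation and approximate balancedness, which they obtain from weight decay.

Without the bias $b$, the model is a matrix factorization problem.
For such problems, convergence is known from small initializations~\cite{SoltanolkotabiSX:23,YeD:21} and under spectral conditions on conserved quantities~\cite{MinTVM:21,ZhangP:26}.
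When $\Delta$ is exactly a multiple of the identity, the flow reduces to a solvable Riccati equation~\cite{DomineEtAl:25,TarmounFHV:21}, and Domin\'e et al.~\cite{DomineEtAl:25} note that common random initializations approach this case in suitable limits.
We borrow this observation.

We show that collapse only requires $\Delta$ to be nearly \textit{isotropic}, however large it is.
Initialize the features with independent $\mathcal{N}(0,\sigma^2)$ entries, and the classifier with Gaussian entries of no larger variance.
Our main result (Theorem~\ref{thm.main}) states that if $2C\leq p\leq c_0n$ for an absolute constant $c_0>0$, then for \textit{every} $\sigma>0$, with high probability, the flow converges to a point at which
\begin{align*}
\text{error in neural collapse}&\asymp\min\Big\{\sigma^2\sqrt{Cp},~\sqrt{p/n}\Big\},\\
\text{error in strong neural collapse}&\asymp\min\Big\{\sigma\sqrt{C}N^{1/4},~1\Big\}.
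\end{align*}
The first error measures (NC1) as in~\cite{PapyanHD}.
It tends to zero as $n/p\to\infty$, uniformly in $\sigma$, even when the limit is far from $S$.
The second error counts variability in all directions, and it identifies exactly how small $\sigma$ must be for the conclusion of~\cite{MixonPP:20} to hold approximately.
These results concern the original flow, with its trained bias and with no regularization.

Section~2 defines the two errors and controls the bias for all time.
Section~3 enlarges $S$ to a family of invariant sets, one for each scale, and analyzes the flow on and near these sets.
Section~4 proves the main result, and Section~5 lists some remaining questions.

\section{Unconstrained features and isotropic initialization}

We write $\|\cdot\|$ for the Euclidean and spectral norms.
Unless stated otherwise, the constants hidden by $\lesssim$ and $\asymp$ are absolute.
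Put
\[
s:=\sqrt{N},\qquad
\nu:=\frac{1}{\sqrt{C}}1_C,\qquad
P:=I_C-\nu\nu^\top,\qquad
Q:=\frac{1}{s}I_C\otimes1_N^\top,
\]
so that $QQ^\top=I_C$ and $\nu^\top Q=n^{-1/2}1_n^\top$.
The variables of the \textbf{unconstrained features model} are $Z=(H,W,b)\in\mathbb{R}^{p\times n}\oplus\mathbb{R}^{C\times p}\oplus\mathbb{R}^C$, and the empirical risk is
\[
R_e(Z):=\frac12\|A\|_F^2,\qquad A:=WH+b1_n^\top-sQ.
\]
Gradient flow from $Z_0=(H_0,W_0,b_0)$ is given by
\begin{equation}
\label{eq.flow}
H'=-W^\top A,\qquad W'=-AH^\top,\qquad b'=-A1_n.
\end{equation}
The integral of the squared speed is at most $R_e(Z_0)$, so the solution exists for all $t\geq0$.

Let $M\in\mathbb{R}^{p\times C}$ have columns $\mu_c-\mu_G$, and define
\[
\tilde{H}:=H\Big(I-\frac1n1_n1_n^\top\Big),\qquad
V:=H(I-Q^\top Q),\qquad
m:=\sqrt{n}\,\mu_G,\qquad
u:=W^\top\nu.
\]
Then $H=\tilde{H}+m\nu^\top Q$ and $\tilde{H}=sMQ+V$, while $\Sigma_W=\frac1nVV^\top$ and $\Sigma_B=\frac1CMM^\top$.
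At a point of zero risk, we define the \textbf{error in neural collapse}, denoted $\err(Z)$, to be the largest of
\[
\err_1:=\sqrt{\frac{\tr(\Sigma_W\Sigma_B^\dagger)}{C}},\quad
\err_2:=\bigg\|\frac{M^\top M}{\|M\|^2}-P\bigg\|,\quad
\err_3:=\bigg\|\frac{PW}{\|PW\|_F}-\frac{M^\top}{\|M\|_F}\bigg\|_F.
\]
The first and third quantities come from~\cite{PapyanHD}, except that we replace $W$ by $PW$, which defines the same classifier.
No separate measure of (NC4) is needed.
Indeed, zero risk gives $W\mu_G+b=\frac1C1_C$, so the classifier is $z\mapsto\arg\max PW(z-\mu_G)$, and this is the nearest-mean rule when $\err_2=\err_3=0$.

\textbf{Strong neural collapse}~\cite{MixonPP:20} means that $WW^\top=sP$, $H=W^\top Q$ and $b=\frac1C1_C$.
Its relative error is
\[
\err_S(Z):=\max\bigg\{\frac{\|WW^\top-sP\|}{s},~\frac{\|H-W^\top Q\|}{\|H\|},~\sqrt{C}\,\Big\|b-\frac1C1_C\Big\|\bigg\}.
\]
In this notation, $S=\{(H,W,b):H=W^\top Q,~u=0,~b\in\operatorname{span}\{1_C\}\}$.

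By \eqref{eq.flow}, the matrices $HH^\top$ and $W^\top W$ have the same derivative, so $\Delta=HH^\top-W^\top W$ is constant~\cite{AroraCH:18,DuHL:18}.
Fix any $\lambda\geq0$ and $\alpha\in\mathbb{R}$; these parameters belong to the analysis and do not affect the flow.
Let $g,k>0$ be determined by
\[
gk=N,\qquad k-g=\lambda.
\]
Then $g\leq s\leq k$ and $k\asymp s+\lambda$.
Put $F:=\Delta-\lambda I$, and define the \textbf{isotropy defect} $\delta$ of $Z_0$ by
\[
\delta:=\frac{\|F\|+\omega}{k},\qquad
\omega:=e^{2|\alpha|/(C\sqrt{N})}\Big(\|m(0)\|^2+\|u(0)\|^2+2\Big\|b_0-\frac{1-\alpha}{C}1_C\Big\|^2\Big).
\]

The conservation law says nothing about the bias.
To control it, put
\[
\gamma(t):=\sqrt{n}\Big(b(t)-\frac{1-\alpha e^{-nt}}{C}1_C\Big),\qquad
r:=Wm+\gamma,\qquad
\varphi(t):=\alpha se^{-nt}.
\]
With these definitions,
\begin{equation}
\label{eq.residual}
A=W\tilde{H}-sPQ+(r-\varphi\nu)\nu^\top Q,
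\qquad
A^\top\nu=\tilde{H}^\top u+(\nu^\top r-\varphi)Q^\top\nu.
\end{equation}
The factor $e^{1/(C\sqrt{N})}$ appears in~\cite[Theorem~2]{MixonPP:20} for the linearized equation.
The next lemma shows that the same factor controls $m$ and $u$ along the true flow.

\begin{lemma}
\label{lem.bias}
For every $Z_0$ and every $t\geq0$,
\[
\|m(t)\|^2+\|u(t)\|^2+\frac1n\|\gamma(t)\|^2+2\int_0^t\big(\|r\|^2+\|\tilde{H}^\top u\|^2\big)\,d\tau\leq\omega.
\]
\end{lemma}

\begin{proof}
Equations \eqref{eq.flow} and \eqref{eq.residual} give
\[
m'=-W^\top r+\varphi u,\qquad
u'=-\tilde{H}\tilde{H}^\top u-(\nu^\top r-\varphi)m,\qquad
\gamma'=-nr.
\]
Put $\Psi:=\|m\|^2+\|u\|^2+\frac1n(\|\gamma\|^2+(\nu^\top\gamma)^2)$.
Since $\nu^\top r=u^\top m+\nu^\top\gamma$, we have
\[
\frac12\Psi'=2\varphi\,u^\top m-\|r\|^2-(\nu^\top r)^2-\|\tilde{H}^\top u\|^2.
\]
Hence $\Theta:=\Psi+2\int_0^t(\|r\|^2+\|\tilde{H}^\top u\|^2)$ satisfies $\Theta'\leq2|\varphi|\Theta$.
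Since $\int_0^\infty|\varphi|=|\alpha|/(C\sqrt{N})$, Gr\"onwall's inequality gives $\Theta\leq\omega$.
\end{proof}

Next, we check that the flow almost always reaches zero risk.
The method is standard~\cite{BahRTW:19,LeeSJR:16}, but we count negative eigenvalues in order to allow a prescribed bias such as $b_0=0$.

\begin{lemma}\
\label{lem.limit}
\begin{itemize}
\item[(a)]
Every trajectory converges to a critical point $Z_\infty$ of $R_e$.
\item[(b)]
A critical point has zero risk if and only if $\rank(W\tilde{H})\geq C-1$.
\item[(c)]
If $p\geq C-1$, then $R_e(Z_\infty)=0$ for almost every $Z_0$.
If $p\geq2C$, then for each fixed $b_0$, this holds for almost every $(H_0,W_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the risk is nonincreasing and $b$ is bounded by Lemma~\ref{lem.bias}, so $WH$ is bounded.
The identity $\|WH\|_F^2=\|WW^\top\|_F^2+\tr(W\Delta W^\top)$ then bounds $W$, and $HH^\top=\Delta+W^\top W$ bounds $H$.
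By a theorem of {\L}ojasiewicz, every bounded gradient trajectory of a real analytic function converges to a critical point; see~\cite{AbsilMA:05}.

For (b), a critical point satisfies $W^\top A=0$, $AH^\top=0$ and $A1_n=0$.
Thus $sPQ=W\tilde{H}-A$, and the two terms on the right have orthogonal row spaces and orthogonal column spaces.
It follows that $\rank(W\tilde{H})+\rank A=C-1$.

For (c), take a critical point with $A\neq0$, and unit vectors $x,y$ with $x^\top Ay=-\|A\|$.
Then $W^\top x=0$, and so $\dim\ker W\geq p-C+1$.
For $z,w\in\mathbb{R}^p$, the second derivative of $R_e$ in the direction $(zy^\top,xw^\top,-(w^\top\mu_G)x)$ equals
\[
\|Wz\|^2+\|\tilde{H}^\top w\|^2-2\|A\|\,w^\top z.
\]
For small $\eta>0$, this form is negative definite on $\{(z,\eta z):z\in\ker W\}$.
If $\ker W=\{0\}$, then (b) gives $\rank\tilde{H}\leq C-2<p$, and the form is negative at $(\eta w,w)$ for nonzero $w\in\ker\tilde{H}^\top$.
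In either case, the Hessian has at least $j:=\max\{1,p-C+1\}$ negative eigenvalues.

The time-one map $\Phi$ of the flow is a local diffeomorphism, with derivative $\exp(-\nabla^2R_e)$ at a critical point.
By the center-stable manifold theorem~\cite[Theorem~III.7]{Shub:87}, each critical point of positive risk has an open neighborhood such that all points whose forward $\Phi$-orbits remain in it lie on a $C^1$ submanifold of codimension at least $j$.
Countably many such neighborhoods cover these critical points.
Taking preimages under the iterates of $\Phi$, we find that $\{Z_0:R_e(Z_\infty)>0\}$ lies in a countable union of $C^1$ submanifolds of codimension at least $j$.
This union is null.
If $p\geq2C$, then $j>C$, and so its intersection with any affine subspace of codimension $C$ is null in that subspace.
\end{proof}

\section{The effect of isotropy}

We will compare the rescaled classifier and the rescaled class means
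\[
U:=\frac{1}{\sqrt{g}}PW,\qquad
K:=\sqrt{g}\,M^\top=\frac{1}{\sqrt{k}}Q\tilde{H}^\top.
\]
We have $W^\top W=gU^\top U+uu^\top$ and $HH^\top=\tilde{H}\tilde{H}^\top+mm^\top$.
Put $\tilde{F}:=F+uu^\top-mm^\top$.
Then the conservation law and Lemma~\ref{lem.bias} give
\begin{equation}
\label{eq.conserved}
kK^\top K+VV^\top=\tilde{H}\tilde{H}^\top=\lambda I+gU^\top U+\tilde{F},
\qquad
\|\tilde{F}\|\leq\delta k
\end{equation}
at every time, and also in the limit.
Our first theorem places no restriction on the size of $Z_0$.

\begin{theorem}
\label{thm.stable}
Suppose $\delta\leq\frac12$ and $R_e(Z_\infty)=0$.
Then the following hold at $Z_\infty$.
\begin{itemize}
\item[(a)]
$\|UU^\top-P\|\leq2\delta$, $\|K-U\|\leq3\delta$ and $\err(Z_\infty)\lesssim\delta$.
\item[(b)]
$\|VV^\top-\lambda(I-U^\top U)\|\lesssim\delta k$.
If $p=C-1$, then $V=0$.
\item[(c)]
$\err_S(Z_\infty)\lesssim\sqrt{\delta+\lambda/k}$.
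If $p\geq C$ and $\delta k\leq\lambda/2$, then $PW=W$ and $\err_S(Z_\infty)\asymp\sqrt{\lambda/k}$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq.residual}, zero risk means that $W\tilde{H}=sPQ$ and $\sqrt{n}(b-\frac1C1_C)=-Wm$.
The first of these identities implies
\[
UK^\top=P,\qquad UV=0,\qquad\tilde{H}^\top u=0,\qquad U\tilde{H}\tilde{H}^\top=kK.
\]
Multiplying \eqref{eq.conserved} on the left by $U$ therefore gives
\begin{equation}
\label{eq.key}
kK=\lambda U+gUU^\top U+U\tilde{F}.
\end{equation}

For (a), let $x\perp\nu$ be a unit eigenvector of $UU^\top$ with eigenvalue $a$.
Multiply \eqref{eq.key} by $x^\top$ on the left and by $U^\top x$ on the right to get
\[
|1-a|(k+ga)=|k-\lambda a-ga^2|\leq\delta ka.
\]
Thus $|1-a|\leq\delta a$, which forces $\frac23\leq a\leq2$ and $|1-a|\leq2\delta$.
The same inequality gives $g|1-a|\leq\delta k$.
Since \eqref{eq.key} can be written as $k(K-U)=g(UU^\top-P)U+U\tilde{F}$, we obtain $\|K-U\|\leq2\sqrt2\,\delta$.
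Also, $UK^\top=P$ shows that $K$ has $C-1$ singular values that are at least $1/\sqrt2$.
These bounds give $\|KK^\top-P\|\lesssim\delta$, and so $\err_2\lesssim\delta$.
They also give $\err_3\leq2\|K-U\|_F/\|U\|_F\lesssim\delta$.
Finally, $\Sigma_B=\frac{k}{n}K^\top K$, and $\|V\|^2\leq\|\tilde{H}\|^2\leq3k$ by \eqref{eq.conserved}.
Since $UV=0$, it follows that
\[
\tr(\Sigma_W\Sigma_B^\dagger)
=\frac1k\|(KK^\top)^\dagger KV\|_F^2
=\frac1k\|(KK^\top)^\dagger(K-U)V\|_F^2
\lesssim C\delta^2.
\]

For (b), rearrange \eqref{eq.conserved} as $VV^\top-\lambda(I-U^\top U)=\tilde{F}+k(U^\top U-K^\top K)$ and apply (a).
If $p=C-1$, then $U$ is injective, and so $UV=0$ forces $V=0$.

For (c), equation \eqref{eq.conserved} gives $0=\|\tilde{H}^\top u\|^2\geq(\lambda-\delta k)\|u\|^2$.
Thus $u=0$ if $\lambda>\delta k$.
Otherwise $g=k-\lambda\geq k/2$, and then $\|u\|^2\leq\omega\leq2\delta g$.
In both cases, $W=\sqrt{g}\,U+\nu u^\top$ satisfies $\|W\|^2\leq3g$ and $\|WW^\top-gP\|\lesssim g\sqrt\delta$.
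Since $0\leq1-g/s\leq\lambda/k$, this bounds the first term in $\err_S$.
The square of the third term is $\|Wm\|^2/N\leq3\omega/k\leq3\delta$.
For the second term, we have $k/2\leq\|\tilde{H}\|^2\leq\|H\|^2\leq4k$ and
\[
H-W^\top Q=(\sqrt{k}K-\sqrt{g}\,U)^\top Q+(m-u)\nu^\top Q+V.
\]
Each summand has norm $\lesssim\sqrt{\lambda+\delta k}$ by (a), (b), Lemma~\ref{lem.bias} and the inequality $\sqrt{k}-\sqrt{g}\leq\sqrt\lambda$.
This proves the upper bound.
Now suppose $p\geq C$ and $\delta k\leq\lambda/2$.
Then either $\lambda>\delta k$ or $\omega=0$, and so $u=0$.
Applying \eqref{eq.conserved} to a unit vector in $\ker K$ gives $\|V\|^2\geq\lambda/2$.
The lower bound follows, since $V=(H-W^\top Q)(I-Q^\top Q)$.
\end{proof}

Part~(b) describes what survives from a large initialization: the within-class scatter is approximately $\lambda$ times the projection onto the kernel of the classifier.

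We now turn to the trajectory.
Equations \eqref{eq.flow} and \eqref{eq.residual} give
\[
U'=kK-\lambda U-UW^\top W+E,\qquad
K'=gU-KW^\top W,\qquad
E:=-UF-\frac{1}{\sqrt{g}}P\gamma m^\top.
\]
As in~\cite{DomineEtAl:25} (and in~\cite{MixonPP:20} when $\lambda=0$), we diagonalize the linear part.
The matrices
\[
X:=\frac{gU+kK}{g+k},\qquad D:=U-K
\]
satisfy $U=X+\frac{k}{g+k}D$ and $K=X-\frac{g}{g+k}D$, and they evolve according to
\begin{equation}
\label{eq.XD}
X'=X(gI-W^\top W)+\frac{g}{g+k}E,\qquad
D'=-D(kI+W^\top W)+E.
\end{equation}

To estimate spectral norms, we use the following fact.
If $\Xi$ is a $C^1$ matrix-valued function, then $\|\Xi\|$ is locally Lipschitz, and for almost every $t$,
\begin{equation}
\label{eq.norm}
\|\Xi\|'=x^\top\Xi'y\quad\text{for all unit vectors $x,y$ with }x^\top\Xi(t)y=\|\Xi(t)\|.
\end{equation}
This holds because $\|\Xi\|-x^\top\Xi y$ is minimized at $t$.
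Such vectors satisfy $\Xi y=\|\Xi\|x$ and $\Xi^\top x=\|\Xi\|y$.
For example, \eqref{eq.XD} gives $\|D\|'\leq-k\|D\|+\|E\|$, and so
\begin{equation}
\label{eq.D}
\|D(t)\|\leq e^{-kt}\|D(0)\|+\int_0^te^{-k(t-\tau)}\|E(\tau)\|\,d\tau.
\end{equation}

The initializations whose isotropy defect vanishes for some $\alpha$ form the set
\[
S_\lambda:=\Big\{(H,W,b):HH^\top-W^\top W=\lambda I,~H1_n=0,~1_C^\top W=0,~b\in\operatorname{span}\{1_C\}\Big\}.
\]

\begin{theorem}
\label{thm.exact}
Suppose $Z_0\in S_\lambda$.
\begin{itemize}
\item[(a)]
For every $t\geq0$, we have $Z(t)\in S_\lambda$ and $\|D(t)\|\leq e^{-kt}\|D(0)\|$.
\item[(b)]
$R_e(Z_\infty)=0$ if and only if $\rank(W_0+kM(0)^\top)=C-1$.
In this case, $\err(Z_\infty)=0$, and $Z_\infty$ satisfies
\[
WW^\top=gP,\qquad M=\frac1gW^\top,\qquad VV^\top=\lambda\Big(I-\frac1gW^\top W\Big),\qquad b=\frac1C1_C.
\]
\end{itemize}
\end{theorem}

\begin{proof}
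Choose $\alpha$ so that $b_0=\frac{1-\alpha}{C}1_C$.
Then $\omega=0$, so $m$, $u$ and $\gamma$ vanish identically by Lemma~\ref{lem.bias}.
Hence $E=0$, and (a) follows from the conservation law and \eqref{eq.D}.

For (b), note that $X(0)$ is a positive multiple of $W_0+kM(0)^\top$.
The linear equation $X'=X(gI-W^\top W)$ preserves rank.
By (a), we have $U=K=X$ at $Z_\infty$.
If $\rank X(0)<C-1$, then $\rank W_\infty<C-1$, and the risk is positive by Lemma~\ref{lem.limit}(b).

Suppose instead that $\rank X(0)=C-1$.
Let $\Pi(t)$ denote orthogonal projection onto the row space of $X(t)$, and view $XX^\top$ as an operator on $\nu^\perp$.
Then
\[
\frac{d}{dt}\log\det XX^\top=2g(C-1)-2\|W\Pi\|_F^2\geq2g\big(C-1-\|U\|_F^2\big).
\]
The trajectory converges, so the right-hand side cannot have a positive limit.
Thus $\|U_\infty\|_F^2\geq C-1$.
On the other hand, stationarity gives $U_\infty(I-U_\infty^\top U_\infty)=0$, so every singular value of $U_\infty$ is $0$ or $1$.
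Hence $U_\infty K_\infty^\top=U_\infty U_\infty^\top=P$.
Since $sUK^\top=PW\tilde{H}Q^\top$, Lemma~\ref{lem.limit}(b) shows that the risk vanishes.
The remaining claims follow from $\gamma=0$ and Theorem~\ref{thm.stable} with $\delta=0$.
\end{proof}

When $\lambda=0$, the limit in (b) exhibits strong neural collapse.
Moreover, $S\subseteq S_0$, and $W+kM^\top=2W$ on $S$.
Theorem~\ref{thm.exact} therefore contains the convergence to strong neural collapse in~\cite[Theorem~3]{MixonPP:20}, without assuming (NC1) or (NC3) at initialization.

On $S$, the flow reduces to a cubic equation~\cite{MixonPP:20}.
We now show that a rescaling of that equation governs the class means for all time, even though $Z_0$ is only near $S_\lambda$.
Put
\[
Y(t):=e^{gt}\Big(I+(e^{2gt}-1)X(0)X(0)^\top\Big)^{-1/2}X(0).
\]
A singular value decomposition shows that $Y'=gY(I-Y^\top Y)$ and $Y(0)=X(0)$.
The limit $Y_\infty$ is obtained from $X(0)$ by replacing each nonzero singular value with $1$.

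\begin{theorem}
\label{thm.track}
For every $\Lambda\geq1$, there exists $\theta_0>0$ with the following property.
Take $\alpha=1$, $\lambda>0$ and $0<\theta\leq\theta_0$.
Suppose that the top $C-1$ singular values of $X(0)$ lie in $[\theta/\Lambda,\theta]$, and that
\[
\delta k\leq\lambda/2,\qquad
\delta\leq\Lambda\theta,\qquad
\omega\leq\Lambda\theta^2k,\qquad
\|D(0)\|\leq\Lambda\theta\sqrt{k/g}.
\]
Then $R_e(Z_\infty)=0$ and $\sup_{t\geq0}\|K(t)-Y(t)\|\lesssim\theta^{1/4}$, where the constant depends only on $\Lambda$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\Lambda$, and we decrease $\theta_0$ as needed.
Define $T$ by $\theta e^{gT}=\theta^{-1/4}$, and put $L:=gT=\frac54\log(1/\theta)\geq1$ and $\psi(t):=\min\{1,\theta e^{gt}\}$.
The formula for $Y$ gives $Y_\infty Y_\infty^\top=P$, $\|Y(t)\|\leq\psi(t)$, and
\begin{equation}
\label{eq.Y}
\|Y(t)-Y_\infty\|\leq\Lambda^2\theta^{-2}e^{-2gt}\lesssim\theta^{1/2}\qquad\text{for }t\geq T-1/g.
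\end{equation}
By \eqref{eq.conserved}, we have $\tilde{H}\tilde{H}^\top\succeq\frac\lambda2I+gU^\top U$.
Since $k=\lambda+g$, Lemma~\ref{lem.bias} then gives
\begin{equation}
\label{eq.u}
\lambda\int_0^\infty\|u\|^2\,dt\leq\omega,\qquad
\int_0^T\|u\|^2\,dt\leq\frac{\omega(1+L)}{k}\lesssim\theta^2L.
\end{equation}

We first compare $X$ with $Y$ up to time $T$.
Let $t_1\leq T$ be maximal such that $\|X-Y\|\leq\psi$ on $[0,t_1]$.
Then $\|X\|\leq2\psi$ on this interval.
For functions on $[0,t_1]$, define the norms
\[
[f]_1:=g\int_0^{t_1}e^{-gt}\|f(t)\|\,dt,\qquad
[f]_2:=\Big(g\int_0^{t_1}\|f(t)\|^2\,dt\Big)^{1/2}.
\]
For $i\in\{1,2\}$ and $a>0$, we have $[e^{-at}]_i\leq\sqrt{g/a}$, and by Young's inequality, convolution with $ae^{-at}$ does not increase $[\,\cdot\,]_i$.
The equation $(P\gamma)'=-nP\gamma-n\sqrt{g}\,Um$ and Lemma~\ref{lem.bias} imply
\[
\|E(t)\|\leq\|F\|\|U(t)\|+\omega\int_0^tne^{-n(t-\tau)}\|U(\tau)\|\,d\tau+\omega\sqrt{n/g}\,e^{-nt}.
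\]
Together with \eqref{eq.D}, this gives
\[
[E]_i\leq\delta k\big([X]_i+[D]_i\big)+\omega,\qquad
[D]_i\leq\Lambda\theta+\frac1k[E]_i.
\]
Since $[X]_1\leq2\theta L$, $[X]_2\leq2\sqrt{L}$ and $\delta\leq\frac12$, we conclude that
\begin{equation}
\label{eq.ED}
[E]_1\lesssim\theta^2Lk,\qquad
[E]_2\lesssim\theta\sqrt{L}\,k,\qquad
[D]_2\lesssim\theta\sqrt{L}.
\end{equation}
By \eqref{eq.XD}, we have $X'=gX(I-X^\top X)+G$, where
\[
G:=gX(X^\top X-U^\top U)-Xuu^\top+\frac{g}{g+k}E.
\]
Using $e^{-gt}\|X\|\leq2\theta$ and $\|U-X\|\leq\|D\|$, followed by \eqref{eq.u} and \eqref{eq.ED}, we get
\[
\int_0^{t_1}e^{-gt}\|G\|\,dt
\leq2\theta\Big(2[X]_2[D]_2+[D]_2^2+\int_0^T\|u\|^2\,dt\Big)+\frac1k[E]_1
\lesssim\theta^2L.
\]
Now put $\Xi:=X-Y$ and $J_\tau:=Y+\tau\Xi$, and take $x,y$ as in \eqref{eq.norm}.
Then
\begin{align*}
x^\top(XX^\top X-YY^\top Y)y
&=\int_0^1x^\top\big(\Xi J_\tau^\top J_\tau+J_\tau J_\tau^\top\Xi+J_\tau\Xi^\top J_\tau\big)y\,d\tau\\
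&\geq\|\Xi\|\int_0^1\big(\|J_\tau y\|^2+\|J_\tau^\top x\|^2-\|J_\tau y\|\|J_\tau^\top x\|\big)\,d\tau\geq0.
\end{align*}
Therefore $\|\Xi\|'\leq g\|\Xi\|+\|G\|$, and so on $[0,t_1]$,
\[
\|X(t)-Y(t)\|\lesssim\theta^2Le^{gt}\leq\theta^{3/4}L\,\psi(t).
\]
For small $\theta_0$, this gives $\|X-Y\|\leq\psi/2$.
Hence $t_1=T$, and $\|X-Y\|\lesssim\theta^{1/2}$ on $[0,T]$.
Applying the Cauchy--Schwarz inequality to \eqref{eq.D} also gives
\[
\|K-X\|\leq\frac{g}{k}\|D\|\leq\frac{g}{k}\Big(\|D(0)\|+\frac{[E]_2}{\sqrt{2gk}}\Big)\lesssim\theta\sqrt{L}
\]
on $[0,T]$.
This proves the claimed estimate up to time $T$.

Next, we find a time at which $B:=PA$ is small.
By \eqref{eq.ED} and Lemma~\ref{lem.bias}, the average of $\|D\|^2+\|r\|^2/N$ over $[T-1/g,T]$ is $\lesssim\theta^2L$.
Choose a time $T_0$ in this interval at which this function is at most its average.
By \eqref{eq.Y}, both $U(T_0)$ and $K(T_0)$ are within $O(\theta^{1/2})$ of $Y_\infty$.
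Equations \eqref{eq.residual} and \eqref{eq.conserved} give
\begin{gather}
\label{eq.B}
B=\sqrt{g}\,(U\tilde{H}-\sqrt{k}PQ)+Pr\nu^\top Q,\\
\nonumber
(U\tilde{H}-\sqrt{k}PQ)(U\tilde{H}-\sqrt{k}PQ)^\top
=U(\lambda I+gU^\top U+\tilde{F})U^\top-k(UK^\top+KU^\top-P).
\end{gather}
The last expression vanishes if $U=K=Y_\infty$ and $\tilde{F}=0$, so at time $T_0$ its norm is $\lesssim k\theta^{1/2}$.
It follows that $\|B(T_0)\|\lesssim s\theta^{1/4}$.

It remains to show that $K$ barely moves after time $T_0$.
Let $[T_0,t_2)$ be the maximal interval on which $\|B\|<s/2$ and $\|K\|<2$.
By \eqref{eq.B}, we have $BQ^\top P=s(UK^\top-P)$.
On this interval, every unit vector $x\perp\nu$ therefore satisfies $\|KU^\top x\|\geq\frac12$, and so $\|U^\top x\|\geq\frac14$.
Multiplying \eqref{eq.B} on the right by $I-\frac1n1_n1_n^\top$ gives $\|U\tilde{H}\|\leq2\sqrt{k}$.
Thus $\frac\lambda2\|U\|^2+g\|U\|^4\leq4k$, which forces $\|U\|^2\leq8$.
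Now \eqref{eq.flow} gives
\begin{align*}
B'&=-B(H^\top H+1_n1_n^\top)-gUU^\top B-\sqrt{g}\,Uu\nu^\top A,\\
K'&=-\frac{1}{\sqrt{k}}PQ\big(\sqrt{g}\,B^\top U+A^\top\nu u^\top\big).
\end{align*}
By \eqref{eq.residual}, \eqref{eq.u}, Lemma~\ref{lem.bias} and the bound $\omega\leq\lambda/2$,
\[
\int_0^\infty\|u\|\|A^\top\nu\|\,dt\leq\sqrt{\frac\omega\lambda}\sqrt{\frac\omega2}+\sqrt\omega\cdot\frac{s}{n}\leq\sqrt\omega.
\]
Apply \eqref{eq.norm} to $B$, where we may take $x\perp\nu$, and integrate.
For $t\in[T_0,t_2)$, we obtain
\[
\|B(t)\|+\frac{g}{16}\int_{T_0}^t\|B\|\,d\tau\leq\|B(T_0)\|+\sqrt{8g\omega}\lesssim s\theta^{1/4}.
\]
Since $s=\sqrt{gk}$, this implies
\[
\|K(t)-K(T_0)\|\leq\sqrt{8g/k}\int_{T_0}^t\|B\|\,d\tau+\sqrt{\omega/k}\lesssim\theta^{1/4}.
\]
For small $\theta_0$, these bounds give $\|B\|\leq s/4$ and $\|K\|\leq3/2$, and so $t_2=\infty$.
With \eqref{eq.Y}, they also give the claimed estimate for all $t\geq T_0$.
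Finally, $\|UK^\top-P\|\leq\frac12$ at $Z_\infty$, so $\rank(W\tilde{H})\geq C-1$ there, and the risk vanishes by Lemma~\ref{lem.limit}(b).
\end{proof}

\section{The effect of random initialization}

If $H_0$ is Gaussian and $n\gg p$, then $H_0H_0^\top$ is nearly a multiple of the identity, whatever the variance.
Theorem~\ref{thm.stable} converts this into an upper bound on the error.
A lower bound takes more work, since the flow might align the classifier with eigenvectors of $\Delta$ that have nearly equal eigenvalues.
Theorem~\ref{thm.track} rules this out by locating the limit.

\begin{theorem}
\label{thm.main}
There is an absolute constant $c_0>0$ with the following property.
Draw the entries of $H_0$, $W_0$ and $b_0$ independently from $\mathcal{N}(0,\sigma^2)$, $\mathcal{N}(0,\sigma_W^2)$ and $\mathcal{N}(0,\sigma_b^2)$, respectively, where $\sigma>0$ is arbitrary, $0<\sigma_W\leq\sigma$ and $0\leq\sigma_b\leq\sigma$.
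Put
\[
\rho:=\frac{\sigma^2(p+\sqrt{pn})}{\sqrt{N}+\sigma^2n}.
\]
\begin{itemize}
\item[(a)]
Suppose $p\geq2C$, or suppose $p\geq C-1$ and $\sigma_b>0$.
Then $R_e(Z_\infty)=0$ almost surely.
For every $\xi\geq1$ with $\xi\rho\leq c_0$, it holds with probability at least $1-8e^{-\xi p/2}$ that
\[
\err(Z_\infty)\lesssim\xi\rho\leq\xi\Big(\frac{p}{n}+\sqrt{\frac{p}{n}}\Big).
\]
\item[(b)]
Suppose $2C\leq p\leq c_0n$.
Then with probability at least $1-13e^{-p/200}$,
\[
\err(Z_\infty)\asymp\min\Big\{\sigma^2\sqrt{Cp},~\sqrt{p/n}\Big\},\qquad
\err_S(Z_\infty)\asymp\min\Big\{\sigma\sqrt{C}N^{1/4},~1\Big\},
\]
and for $\lambda=\sigma^2n$, we have $\sup_{t\geq0}\|K(t)-Y(t)\|\lesssim(p/n)^{1/8}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\lambda=\sigma^2n$ and $\alpha=1$, so that $k\asymp\sqrt{N}+\sigma^2n$.
We use the following bound~\cite[Theorem~II.13]{DavidsonS:01}.
If $d_1\leq d_2$ and $a>0$, then with probability at least $1-2e^{-a^2/2}$, all $d_1$ singular values of a $d_1\times d_2$ standard Gaussian matrix are within $\sqrt{d_1}+a$ of $\sqrt{d_2}$.

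For (a), the first claim follows from Lemma~\ref{lem.limit}(c).
The matrix $H_0Q^\top$ has independent $\mathcal{N}(0,\sigma^2)$ entries.
Apply the above bound with $a=\sqrt{\xi p}$ to $H_0$, $H_0Q^\top$, $W_0$ and $b_0$.
Since $C\leq2p$, it holds with probability at least $1-8e^{-\xi p/2}$ that
\begin{equation}
\label{eq.event}
\|H_0H_0^\top-\lambda I\|\lesssim\xi\sigma^2(p+\sqrt{pn}),\qquad
\|H_0Q^\top\|^2+\|W_0\|^2+\|b_0\|^2\lesssim\xi\sigma^2p.
\end{equation}
(If $p>n$, the first estimate follows from $\|H_0H_0^\top-\lambda I\|\leq\max\{\|H_0\|^2,\lambda\}$.)
Since $m(0)=H_0Q^\top\nu$, we get $\omega\lesssim\xi\sigma^2p$ and $\delta\lesssim\xi\rho$.
For small $c_0$, we may then apply Theorem~\ref{thm.stable}(a).

For (b), assume \eqref{eq.event} with $\xi=1$.
Here $\rho\asymp\sigma^2\sqrt{pn}/k\asymp\min\{\sigma^2\sqrt{Cp},\sqrt{p/n}\}$.
Also, $\delta k\lesssim\sigma^2\sqrt{pn}=\lambda\sqrt{p/n}$, so $\delta k\leq\lambda/2$ when $c_0$ is small.
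Theorem~\ref{thm.stable} gives $\err(Z_\infty)\lesssim\rho$ and
\[
\err_S(Z_\infty)\asymp\sqrt{\lambda/k}\asymp\min\{\sigma\sqrt{C}N^{1/4},1\}.
\]

Next, we verify the hypotheses of Theorem~\ref{thm.track}.
In an orthonormal basis of $\nu^\perp$,
\[
X(0)=\frac{\sqrt{g}\,PW_0+\sqrt{k}\,PQH_0^\top}{g+k}
\]
is a $(C-1)\times p$ matrix of independent centered Gaussians with variance
\[
\zeta^2:=\frac{g\sigma_W^2+k\sigma^2}{(g+k)^2}\asymp\frac{\sigma^2}{k}.
\]
Put $\theta:=2\zeta\sqrt{p}$, so that $\theta\asymp\sigma\sqrt{p/k}\leq\sqrt{p/n}$.
Since $C\leq p/2$, taking $a=\sqrt{p}/10$ shows that the singular values of this matrix lie in $[\theta/12,\theta]$ with probability at least $1-2e^{-p/200}$.
By \eqref{eq.event},
\[
\delta\lesssim\frac{\sigma^2\sqrt{pn}}{k}\lesssim\theta,\qquad
\omega\lesssim\sigma^2p\lesssim\theta^2k,\qquad
\|D(0)\|\lesssim\sigma\sqrt{p/g}\lesssim\theta\sqrt{k/g}.
\]
Thus Theorem~\ref{thm.track} applies with an absolute $\Lambda$ when $c_0$ is small.
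With $\eta:=(p/n)^{1/8}$, it gives $\sup_t\|K(t)-Y(t)\|\lesssim\eta$.

It remains to show that $\err_3\gtrsim\rho$ at $Z_\infty$.
From now on, $U$, $K$ and $\tilde{F}$ are evaluated at $Z_\infty$.
Let $\Pi$ denote orthogonal projection onto $\ker U$, and put $\Pi_0:=I-Y_\infty^\top Y_\infty$.
Theorem~\ref{thm.stable}(a) gives $\|U-Y_\infty\|\lesssim\eta$ and $\|\Pi-(I-U^\top U)\|\leq2\delta$, and so $\|\Pi-\Pi_0\|\lesssim\eta$.
By \eqref{eq.key}, we have $kK\Pi=U\tilde{F}\Pi$.
Writing $V_0:=V(0)$, the matrix
\[
\tilde{F}-(V_0V_0^\top-\lambda I)=H_0Q^\top QH_0^\top-W_0^\top W_0+uu^\top-mm^\top
\]
has norm $\lesssim\sigma^2p$, while $\|\tilde{F}\|\lesssim\sigma^2\sqrt{pn}$.
Since $Y_\infty\Pi_0=0$, and since a matrix with $C$ rows has Frobenius norm at most $\sqrt{C}$ times its spectral norm, it follows that
\begin{equation}
\label{eq.leading}
\|kK\Pi-Y_\infty V_0V_0^\top\Pi_0\|_F\lesssim\eta\,\sigma^2\sqrt{Cpn}.
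\end{equation}

The matrix $Y_\infty$ is a function of $(H_0Q^\top,W_0)$, and so it is independent of $V_0$.
By rotation invariance, $\|Y_\infty V_0V_0^\top\Pi_0\|_F$ has the same distribution as $\sigma^2\|\Gamma_1\Gamma_2^\top\|_F$, where $\Gamma_1$ and $\Gamma_2$ are independent standard Gaussian matrices of sizes $(C-1)\times(n-C)$ and $(p-C+1)\times(n-C)$.
For small $c_0$, the smallest singular value of $\Gamma_1$ is at least $\sqrt{n}/2$ with probability at least $1-2e^{-p/2}$.
The matrix $\Gamma_3:=(\Gamma_1\Gamma_1^\top)^{-1/2}\Gamma_1\Gamma_2^\top$ is standard Gaussian with $d:=(C-1)(p-C+1)\geq Cp/4$ entries.
By the Chernoff bound, $\|\Gamma_3\|_F^2\geq d/2$ with probability at least $1-e^{-d/16}\geq1-e^{-p/32}$.
On these two events,
\[
\|\Gamma_1\Gamma_2^\top\|_F\geq\frac{\sqrt{n}}{2}\|\Gamma_3\|_F\geq\frac16\sqrt{Cpn}.
\]
For small $c_0$, equation \eqref{eq.leading} therefore gives $k\|K\Pi\|_F\gtrsim\sigma^2\sqrt{Cpn}$.
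Since $U\Pi=0$ and $\|K\|_F\lesssim\sqrt{C}$, we conclude that
\[
\err_3\geq\bigg\|\Big(\frac{U}{\|U\|_F}-\frac{K}{\|K\|_F}\Big)\Pi\bigg\|_F
=\frac{\|K\Pi\|_F}{\|K\|_F}
\gtrsim\frac{\sigma^2\sqrt{pn}}{k}\asymp\rho.
\]
The failure probabilities sum to at most $13e^{-p/200}$.
\end{proof}

When $p=C-1$, Theorem~\ref{thm.stable}(b) adds that (NC1) holds exactly on the event in part~(a), at every scale.
The curve $Y$ in part~(b) also shows when collapse occurs.
Its singular values become of order one around time $g^{-1}\log(1/\theta)$, where $g^{-1}\asymp N^{-1/2}+C\sigma^2$.
Thus a large initialization delays collapse without preventing it.

\section{Discussion}

We have shown that an abundance of samples can replace small initialization as the cause of neural collapse in the unconstrained features model.
When $2C\leq p\leq c_0n$, we found the order of the error at every scale.
In this regime, small initialization is needed only to equalize the norms of $W$ and $H$ and to remove variability that the classifier cannot see.

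Several questions remain.
Our lower bound assumes $p\leq c_0n$, and our upper bound assumes that $\rho$ is small.
When $\sigma_W=\sigma$, is the error of order $\min\{1,\rho\}$ for every $p\geq2C$?
May one take $b_0=0$ in Theorem~\ref{thm.main}(a) when $C-1\leq p<2C$?
What is the best exponent in Theorem~\ref{thm.track}?
Gradient descent does not conserve $\Delta$ exactly; for which step sizes does isotropy survive?
Finally, the features of an untrained network are typically far from isotropic.
Do normalization layers encourage collapse by making them more so?

\end{document}
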